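# A SHORT CONVERGENCE PROOF FOR VARIABLE-METRIC CONTINUOUS PROXIMAL METHODS

Claude

*Autonomous unpublished manuscript*

We give short proofs of Budak's convergence theorems for the continuous extra-proximal method and its regularized version. The setting is his: a finite-dimensional convex skew-symmetric equilibrium problem with Lipschitz conditions, a Hessian metric, and trajectories that are assumed to exist. For the regularized method we keep his assumptions on the data errors and his constraint qualification, and weaken those on the parameters. Convergence to the normal solution, uniform over the errors, is obtained by averaging a single inequality. Solutions of the regularized problems are never used.

**Keywords:** equilibrium programming, extra-proximal method, Tikhonov regularization, averaging.

Proximal methods with prediction were developed for equilibrium problems by Antipin [1]. Budak [2] studied a continuous version with a variable metric; a regularized gradient counterpart appears in [3]. The two principal results of [2] are convergence to some solution for exact data (Theorem 1.1) and convergence of a regularized, penalized method to the normal solution for inexact data (Theorem 2.1).

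Most of [2] is devoted to the second result. Its proof compares the trajectory with the path of equilibria of the Tikhonov function. The existence, boundedness and convergence of that path are quoted from two theses. Its drift is then controlled by an estimate in two time variables, two auxiliary lemmas, and repeated use of L'Hôpital's rule. Recent work on regularized penalty dynamics also tracks this path [4]. For the unpenalized Tikhonov flow in a fixed metric, see [5, 6].

The proof below needs none of these steps. We bound the distance to the normal solution by an *affine* function of a weighted mean of the trajectory. It then suffices to show that limit points of the mean are solutions. Both facts follow by integrating the same inequality with the same weight. The only condition on derivatives of the parameters that remains is that the regularization parameter does not increase.

The ingredients are known. Lemma 1.1 is the usual extragradient estimate [1, 7], and Lemma 2.1 is Minty's lemma in its form for bifunctions [8]; both are proved here. The Bregman function and the exponential weight occur in [2]. Testing at the normal solution is a familiar device in Tikhonov regularization; cf. [5, 6]. That means of monotone processes cluster at solutions is the classical ergodic argument [9], used with penalties in [10] and for weighted means of regularized extragradient iterates in [11]. Our contribution is to combine these so that the mean controls the trajectory itself. For Theorem 1.1 we keep the Lyapunov scheme of [2], shorten it, and obtain the sharp step bound. Theorems are numbered as in [2].

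## 1. The Predictive Proximal Method with Exact Data

Let $W\subseteq E^n$ be closed and convex, and let $\Phi$ be a real function on $E^n\times E^n$. Denote by $W_*$ the set of solutions $x$ of the problem

$$x\in W,\qquad \Phi(x,x)\le\Phi(x,w)\quad\forall w\in W. \tag{1}$$

All the methods considered have the form

$$\begin{cases}
u(t)=\operatorname*{argmin}\limits_{w\in Q}\left\{\tfrac12\|w-v(t)\|^2_{G(v(t))}+F(v(t),w)\right\},\\[2mm]
\dot v(t)+v(t)=\operatorname*{argmin}\limits_{w\in Q}\left\{\tfrac12\|w-v(t)\|^2_{G(v(t))}+F(u(t),w)\right\},\qquad v(0)=v_0.
\end{cases} \tag{2}$$

Here $Q$ is closed and convex, $F$ may depend on $t$ and is convex on $Q$ in its second argument, and $\|x\|_G^2=\langle Gx,x\rangle$. A *trajectory* is a differentiable function $v$ satisfying (2). As in [2], we assume throughout that for some twice differentiable $\Psi$ and constants $0<m\le M$,

$$G=\Psi'',\qquad m\|x\|^2\le\langle G(v)x,x\rangle\le M\|x\|^2\quad\forall v,x\in E^n. \tag{3}$$

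The function $\Phi$ is *skew-symmetric* on a set if, for all $x,w$ in that set,

$$\Phi(x,w)-\Phi(x,x)\le\Phi(w,w)-\Phi(w,x). \tag{4}$$

Suppressing the argument $t$, put

$$z=v+\dot v,\qquad \rho=\left(\|z-v\|^2+\|u-v\|^2+\|z-u\|^2\right)^{1/2},$$

$$\Theta_w=\Psi(w)-\Psi(v)-\langle\Psi'(v),w-v\rangle.$$

Taylor's formula and the chain rule give

$$\frac m2\|v-w\|^2\le\Theta_w\le\frac M2\|v-w\|^2,\qquad \dot\Theta_w=\langle G(v)\dot v,v-w\rangle,\qquad |\dot\Theta_w|\le M\rho\|v-w\|. \tag{5}$$

**Lemma 1.1.** *Along a trajectory, for every $w\in Q$ and for each of the pairs $(x,y)=(v,u)$ and $(x,y)=(u,z)$,*

$$\langle G(v)(y-v),y-w\rangle\le F(x,w)-F(x,y). \tag{6}$$

*Moreover,*

$$\dot\Theta_w+\frac m2\rho^2\le F(u,w)-F(u,z)+F(v,z)-F(v,u). \tag{7}$$

**Proof.** Compare the minimizer $y$ in (2) with $y+\lambda(w-y)$, use convexity of $F(x,\cdot)$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives (6). Now add (6) for the pair $(u,z)$ at the point $w$ and (6) for the pair $(v,u)$ at the point $z$. The left sides sum to

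$$\dot\Theta_w+\tfrac12\left(\|z-v\|_{G(v)}^2+\|u-v\|_{G(v)}^2+\|z-u\|_{G(v)}^2\right),$$

so (7) follows from (3). Q.E.D.

We shall twice use the abbreviation

$$\Delta=\Phi(u,u)-\Phi(u,z)+\Phi(v,z)-\Phi(v,u).$$

**Theorem 1.1.** *Suppose that (3) holds and that:*

1. *$W_*\ne\varnothing$, and $\Phi$ is jointly continuous, convex on $W$ in its second argument, and skew-symmetric on $W$;*
2. *for all $x,x'\in E^n$ and $y,y'\in W$,*
$$|\Phi(x,y)-\Phi(x,y')-\Phi(x',y)+\Phi(x',y')|\le L\|x-x'\|\,\|y-y'\|;$$
3. *$\gamma(t)>0$ and $\gamma(t)\to\gamma_0$, where $0<\gamma_0<m/L$.*

*Then every trajectory of (2) on $[0,\infty)$ with $Q=W$ and $F=\gamma(t)\Phi$ converges to a point of $W_*$, and $\dot v(t)\to0$.*

**Proof.** We have $\Delta\le L\|u-v\|\|z-u\|\le L\rho^2/2$. By (7), there are $\kappa>0$ and $t_0$ such that

$$\dot\Theta_w+\kappa\rho^2\le\gamma\,\big(\Phi(u,w)-\Phi(u,u)\big)\qquad\forall w\in W,\ t\ge t_0. \tag{8}$$

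For $w\in W_*$ the right side is nonpositive by (4) and (1). Fix such a $w$. Then $\Theta_w$ is nonnegative and eventually nonincreasing. Hence $v$ is bounded, and $\dot\Theta_w(t_k)\to0$ for some $t_k\to\infty$. By (8), $\rho(t_k)\to0$. After passing to a subsequence, $v(t_k)$ and $u(t_k)$ have a common limit $v'\in W$.

For any $w\in W$, the left side of (8) tends to zero along $t_k$ by (5). Thus $\Phi(v',w)\ge\Phi(v',v')$, that is, $v'\in W_*$. Consequently $\Theta_{v'}$ is eventually nonincreasing. It tends to zero along $t_k$, so $v(t)\to v'$. Finally, (8) with $w=v'$ and (5) give $\kappa\|\dot v\|\le\kappa\rho\le M\|v-v'\|\to0$. Q.E.D.

The bound required in [2] is $\gamma_0<m/(3L)$. The bound $m/L$ cannot be improved. Indeed, for $W=E^1$, $\Phi(v,w)=Lvw$, $G\equiv m$ and $\gamma\equiv m/L$, we get $u=0$ and $z=v$. Every trajectory is then constant, although $W_*=\{0\}$.

## 2. The Regularized Predictive Proximal Method

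**1.** Let $W_0\subseteq E^n$ be closed and convex, and let the feasible set in (1) be

$$W=\{w\in W_0:\ g_i(w)\le0,\ 1\le i\le l;\quad g_i(w)=0,\ l<i\le s\},$$

where the $g_i$ are convex on $E^n$ for $i\le l$ and affine for $i>l$. Put $g_i^+=\max\{g_i,0\}$ in the first case and $g_i^+=|g_i|$ in the second. The penalty

$$P(w)=\sum_{i=1}^s\big(g_i^+(w)\big)^p,\qquad p>1,$$

is convex and nonnegative, and its zeros in $W_0$ form the set $W$.

The data are known through approximations that are convex in $w$ and satisfy, for $t>0$ and $v,w\in E^n$,

$$|\Phi(v,w,t)-\Phi(v,w)|\le\delta(t)(1+\|v\|+\|w\|),\qquad |P(w,t)-P(w)|\le\delta(t)(1+\|w\|). \tag{9}$$

The regularized method is (2) with

$$Q=W_0,\qquad F(x,y)=\gamma(t)\big(\Phi(x,y,t)+A(t)P(y,t)+\alpha(t)\langle x,y\rangle\big). \tag{10}$$

**Lemma 2.1.** *Let $\Phi$ be continuous in its first argument, convex on $E^n$ in its second, and skew-symmetric on $W$. Then*

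$$W_*=\{x\in W:\ \Phi(w,x)\le\Phi(w,w)\ \ \forall w\in W\}.$$

**Proof.** The inclusion $\subseteq$ follows from (4). Conversely, let $x$ belong to the right side, let $y\in W$, and put $w=x+\lambda(y-x)$ with $0<\lambda<1$. Then

$$\Phi(w,x)\le\Phi(w,w)\le(1-\lambda)\Phi(w,x)+\lambda\Phi(w,y).$$

Hence $\Phi(w,x)\le\Phi(w,y)$. Letting $\lambda\downarrow0$ gives $x\in W_*$. Q.E.D.

In particular, $W_*$ is closed and convex. If nonempty, it has a unique point $v_*$ of least norm, the *normal solution*, and

$$\langle v_*,v_*-x\rangle\le0\qquad\forall x\in W_*. \tag{11}$$

**Theorem 2.1.** *In the setting just described, suppose that (3) holds and that:*

1. *$W_*\ne\varnothing$, and $\Phi$ is continuous in its first argument, convex on $E^n$ in its second, and skew-symmetric on $W_0$;*
2. *for some $c_i>0$ and $0<\eta\le p$,*
$$\Phi(v_*,v_*)\le\Phi(v_*,w)+\sum_{i=1}^s c_i\big(g_i^+(w)\big)^\eta\qquad\forall w\in W_0;$$
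3. *$|\Phi(x,y)-\Phi(x,y')|\le L\|y-y'\|$ for all $x\in E^n$ and $y,y'\in W_0$;*
4. *the functions $\alpha,\gamma,A>0$ and $\delta\ge0$ are continuous on $[0,\infty)$, $\alpha\in C^1$, $\dot\alpha\le0$, and, as $t\to\infty$,*
$$\alpha\to0,\qquad A\to\infty,\qquad\frac{\gamma+\delta A}{\alpha}\to0,\qquad\int_0^\infty\alpha\gamma\,dt=\infty; \tag{12}$$
*if $p>\eta$, then also $\alpha A^{\eta/(p-\eta)}\to\infty$.*

*Then for each $v_0$ there is a function $\omega(t)\to0$, independent of the approximations, such that*

$$\|v(t)-v_*\|+\|\dot v(t)\|\le\omega(t) \tag{13}$$

*whenever $t>0$, $v$ is a trajectory of (2), (10) on $[0,t]$, and (9) holds on $(0,t]$. In particular, trajectories on $[0,\infty)$ satisfy $v(t)\to v_*$ and $\dot v(t)\to0$ uniformly over the approximations.*

This contains Theorem 2.1 of [2]. All our hypotheses are assumed there explicitly, except the last two relations in (12). Instead of these, [2] requires, among other things, that

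$$\frac{\gamma^{1/2}}\alpha\to0,\qquad\frac{\delta^2A^2}{\alpha\gamma^{1/2}}\to0,\qquad\frac{|\dot\alpha|+|\dot A|}{\alpha^2\gamma}+\frac{|\dot\gamma|}{\alpha\gamma^2}\to0. \tag{14}$$

The first relation gives $\gamma/\alpha\to0$, and the product of the first two gives $\delta A/\alpha\to0$. The third gives $\frac d{dt}(\alpha\gamma)^{-1}\to0$, so $(\alpha\gamma)^{-1}=O(1+t)$ and $\int_0^\infty\alpha\gamma\,dt=\infty$.

**Proof.** We write $C$ for positive constants and $o(1)$ for continuous functions on $[0,\infty)$ that tend to zero. They may change from line to line. They may depend on the exact problem, the metric, the parameters, $v_0$, and the quantities $w,x,N$ fixed in Steps 2 and 4. They *never depend on the approximations or on the trajectory*.

Put $r=1+\|v\|$ and $\varepsilon=(\gamma+\delta+\delta A)/\alpha$. The functions $\varepsilon,\alpha,\gamma$ tend to zero and are therefore bounded. Let $F_0$ be the function (10) formed with the exact $\Phi$ and $P$. By (9),

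$$|F(x,y)-F_0(x,y)|\le\varepsilon\alpha\gamma\,(1+\|x\|+\|y\|). \tag{15}$$

*Step 1. Linear growth.* Let $(x,y)$ be either pair in Lemma 1.1. Since $P(v_*)=0\le P(y)$, condition 3 gives

$$F_0(x,v_*)-F_0(x,y)\le\gamma(L+\alpha\|x\|)\|y-v_*\|.$$

By (6) and (15),

$$m\|y-v_*\|^2\le M\|v-v_*\|\|y-v_*\|+F(x,v_*)-F(x,y)\le C(r+\|x\|)(1+\|y-v_*\|).$$

Thus $\|y\|\le C(r+\|x\|)$. Taking the two pairs in turn, we obtain $\|u\|+\|z\|\le Cr$, and hence $\|\dot v\|\le Cr$.

By Gronwall's inequality, $v,u,z$ are bounded on each bounded time interval, uniformly over all trajectories. The bounds by $o(1)$ below therefore need to be checked only for large $t$. Also, $v$ and $\Theta_w$ are locally Lipschitz, which justifies the integrations.

*Step 2. The main inequality.* Fix $w\in W$, so that $P(w)=0$. With $F_0$ in place of $F$, the right side of (7) equals

$$\gamma\Big(\Phi(u,w)-\Phi(u,u)-AP(u)-\alpha\langle v,v-w\rangle+\Delta+\alpha\langle u-v,w-v-z\rangle\Big).$$

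By (15) and Step 1, this replacement costs at most $C\varepsilon\alpha\gamma r$. Condition 3 gives $\Delta\le2L\rho$, so the last two terms contribute at most

$$C\gamma r\rho\le\frac m4\rho^2+C\gamma^2r^2\le\frac m4\rho^2+C\varepsilon\alpha\gamma r^2.$$

Applying (4) to the first two terms, we arrive at

$$\dot\Theta_w+\frac m4\rho^2+\gamma H_w+\alpha\gamma\langle v,v-w\rangle\le o(1)\,\alpha\gamma r^2, \tag{16}$$

where $H_w=\Phi(w,u)-\Phi(w,w)+AP(u)$.

*Step 3. The mean controls the trajectory.* Take $w=v_*$ and put $\tau_i=g_i^+(u)$. By condition 2,

$$H_{v_*}\ge\sum_{i=1}^s\big(A\tau_i^p-c_i\tau_i^\eta\big).$$

If $p=\eta$, the sum is nonnegative once $A$ exceeds every $c_i$. If $p>\eta$, its $i$th term is negative only when $\tau_i^{p-\eta}<c_i/A$, so it is at least $-c_i(c_i/A)^{\eta/(p-\eta)}$. In both cases $H_{v_*}\ge-o(1)\,\alpha$.

Write $\Theta=\Theta_{v_*}$ and $b=2/M$. Since $\|v-v_*\|^2\ge b\Theta$, inequality (16) yields

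$$\dot\Theta+b\alpha\gamma\,\Theta+\frac m4\rho^2\le\alpha\gamma\big(\langle v_*,v_*-v\rangle+o(1)\,r^2\big). \tag{17}$$

Here $r^2\le C(1+\Theta)$ and $\langle v_*,v_*-v\rangle\le C\sqrt\Theta$. Hence $\dot\Theta\le\alpha\gamma(C-b\Theta/2)$ after a time $t_0$ common to all trajectories, and so $\Theta(t)\le\max\{\Theta(t_0),2C/b\}$ for $t\ge t_0$. Together with Step 1, this shows that $v,u,z$ are uniformly bounded for all times.

Define

$$h(t)=\exp\Big(b\int_0^t\alpha\gamma\,d\sigma\Big),\qquad\bar v(t)=\frac1{h(t)-1}\int_0^t v\,\dot h\,d\sigma.$$

Since $h\to\infty$, the same weighted mean of a function $o(1)$ tends to zero. By (17),

$$\frac d{dt}(bh\Theta)\le\dot h\,\big(\langle v_*,v_*-v\rangle+o(1)\big).$$

Integrating and dividing by $h(t)-1$, we get

$$b\,\Theta(t)\le\langle v_*,v_*-\bar v(t)\rangle+o(1). \tag{18}$$

*Step 4. Limits of means are solutions.* Let $t_k\to\infty$, and let $v_k$ be trajectories on $[0,t_k]$, each with its own approximations. Suppose that $\bar v_k(t_k)\to x$. We claim that $x\in W_*$.

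Fix $w\in W$ and $N>0$. The function

$$f(y)=\Phi(w,y)-\Phi(w,w)+N\big(P(y)+\operatorname{dist}(y,W_0)\big)$$

is finite and convex on $E^n$. It therefore has an affine minorant $\ell$ with $\ell(x)=f(x)$. Along any trajectory $u\in W_0$, so as soon as $A\ge N$,

$$H_w\ge f(u)\ge\ell(u)\ge\ell(v)-C\rho.$$

Substitute this in (16). Using the boundedness of $v$ and the inequality $C\gamma\rho\le\frac m4\rho^2+C^2\gamma^2/m$, we find

$$\dot\Theta_w\le\gamma\big(-\ell(v)+o(1)\big).$$

Now $b\alpha\gamma h=\dot h$, $\dot\alpha\,\Theta_w\le0$ and $\alpha\Theta_w\le o(1)$. Therefore

$$\frac d{dt}(b\alpha h\Theta_w)=b\alpha h\dot\Theta_w+b\dot\alpha h\Theta_w+b\alpha\dot h\Theta_w\le\dot h\,\big(-\ell(v)+o(1)\big).$$

Integrate, discard the nonnegative term $b\alpha(t)h(t)\Theta_w(t)$, and divide by $h(t)-1$. Since $\ell$ is affine, the result is $\ell(\bar v(t))\le o(1)$. Applied to $v_k$ at time $t_k$, this gives $f(x)=\ell(x)\le0$.

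As $N$ is arbitrary, $P(x)+\operatorname{dist}(x,W_0)=0$, so $x\in W$. The inequality $f(x)\le0$ now reads $\Phi(w,x)\le\Phi(w,w)$. As $w\in W$ is arbitrary, Lemma 2.1 proves the claim.

*Step 5. Conclusion.* Take any $t_k\to\infty$ and any trajectories $v_k$ on $[0,t_k]$. The means $\bar v_k(t_k)$ are bounded, so by Step 4 a subsequence converges to a point of $W_*$. Along this subsequence, (18), (11) and (5) give $v_k(t_k)\to v_*$. Moreover, (17), (5) and the boundedness of $\rho$ give

$$\frac m4\|\dot v\|^2\le|\dot\Theta|+o(1)\le C\|v-v_*\|+o(1),$$

so $\dot v_k(t_k)\to0$ along the same subsequence.

Let $\omega(t)$ be the supremum of the left side of (13) over all admissible approximations and trajectories on $[0,t]$, or zero if there are none. It is finite by Step 3. Since $t_k$ and $v_k$ were arbitrary, $\omega(t)\to0$. Q.E.D.

For $p=\eta$, condition 4 is satisfied by

$$\alpha=(1+t)^{-1/6},\qquad\gamma=\delta=(1+t)^{-1/2},\qquad A=(1+t)^{1/6}.$$

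This choice is proposed in [2], although it gives $\dot A/(\alpha^2\gamma)\equiv1/6$ and so does not satisfy (14). The theorem above justifies it.

**2.** Suppose next that the error level is a fixed number $d$, with $0<d<\delta(0)$. Thus we have approximations $\Phi_d$ and $P_d$, convex in $w$, that satisfy (9) with $d$ in place of $\delta(t)$. We run (2), (10) with these data and stop at

$$t(d)=\sup\{t:\ \delta(\sigma)>d\ \text{ for }0\le\sigma\le t\}.$$

**Theorem 2.2.** *Let the exact problem, the metric and the parameters be as in Theorem 2.1, with $\delta(t)>0$ for all $t$. If $v_d$ is a trajectory on $[0,t(d)]$ starting at $v_0$ with the data $\Phi_d,P_d$, then $v_d(t(d))\to v_*$ as $d\to0$.*

**Proof.** The function $\delta$ is continuous, positive and tends to zero. Hence $t(d)$ is finite and $t(d)\to\infty$ as $d\to0$. The data satisfy (9) on $(0,t(d)]$, so $\|v_d(t(d))-v_*\|\le\omega(t(d))\to0$. Q.E.D.

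Positivity of $\delta$ is not listed in [2], but it is used there to conclude that $t(d)\to\infty$. If $\delta(t_1)=0$, the rule stops no later than $t_1$ for every $d$.

**3.** When $W$ is known exactly, no penalty is needed. The method is then (2) with

$$Q=W,\qquad F(x,y)=\gamma(t)\big(\Phi(x,y,t)+\alpha(t)\langle x,y\rangle\big). \tag{19}$$

**Theorem 2.3.** *Suppose that (3) holds and that:*

1. *$W$ is closed and convex, and conditions 1 and 3 of Theorem 2.1 hold with $W_0=W$;*
2. *the approximations $\Phi(v,w,t)$ are convex in $w$ and satisfy (9);*
3. *the functions $\alpha,\gamma>0$ and $\delta\ge0$ are continuous on $[0,\infty)$, $\alpha\in C^1$, and*
$$\dot\alpha\le0,\qquad\alpha\to0,\qquad\frac{\gamma+\delta}\alpha\to0,\qquad\int_0^\infty\alpha\gamma\,dt=\infty.$$

*Then the conclusion of Theorem 2.1 holds for method (2), (19).*

**Proof.** Apply Theorem 2.1 with $W_0=W$, $s=0$, $P(w,t)\equiv P(w)\equiv0$ and $p=\eta=2$. The coefficient $A$ does not affect the method, so we may take $A=(\delta/\alpha+e^{-t})^{-1/2}$. Then $A\to\infty$ and $\delta A/\alpha\le(\delta/\alpha)^{1/2}\to0$. Q.E.D.

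The computation following (14), with $A\equiv1$, shows that this statement contains Theorem 2.3 of [2].
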